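\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

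\begin{document}

\begin{frontmatter}
\title{The Complexity of Computing the Nearest Non-trivial Smith Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a square matrix polynomial with rational coefficients, we look for a real
perturbation of least Frobenius norm that makes its Smith form non-trivial.
Giesbrecht, Haraldson and Labahn gave a locally convergent iteration for this
problem. We show that it can be solved globally and exactly, in deterministic
time polynomial in the dimension, the degree and the coefficient length, when
the perturbation is unrestricted or its rows obey a bounded number of different
linear constraint patterns. The algorithm needs no initial guess or genericity
assumption, and it decides whether the infimum is attained. For the same
structures it also handles any fixed lower bounds on the degrees of the last
invariant factors, and any fixed McCoy rank.

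Two hardness results show that bounds of this kind are needed. If the target
McCoy rank is part of the input, the problem is NP-hard already for pencils with
unrestricted real perturbations. If the number of row patterns is unbounded,
the distance to a non-trivial Smith form is NP-hard already for pencils with
support-preserving or degree-preserving perturbations.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Unimodular row and column operations reduce every matrix polynomial
$\A\in\RR[t]^{n\times n}$ to its Smith normal form (SNF)
\[
  \diag(s_1,\ldots,s_n),\qquad s_1\mid s_2\mid\cdots\mid s_n,
\]
whose entries, the invariant factors, are monic or zero. The number of invariant
factors equal to $1$ is the McCoy rank of $\A$. It is also the least rank of
$\A(\omega)$ for $\omega\in\CC$. A generic matrix polynomial of positive degree
has McCoy rank $n-1$, and the SNF is called non-trivial when the McCoy rank is
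at most $n-2$. Since noise destroys this property, the useful question for
inexact data is how far $\A$ is from having it.

\citet{GHL18} posed this question as an optimization problem over real,
possibly structured, perturbations in the Frobenius norm. Their main convergence
result (Section~4.3 of that paper) is local. A Levenberg--Marquardt iteration
converges quadratically from a good enough initial guess if second-order
sufficiency holds. They prove sufficiency, under a normalization, for solutions
that are attained and sufficiently close to $\A$. They also point out that the
infimum need not be attained, and that arbitrary affine structures make the
problem NP-hard (Section~5.3 there; see also \citealp{ZXZ23}). That hardness
argument puts the difficulty into the choice of structure. It does not address
unstructured perturbations, or the support- and degree-preserving ones which are
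their main concern. Prescribing the degrees of the invariant factors is listed
as a further problem, with first results in \citep{Har19}.

Work on neighbouring problems is surveyed by \citet{NP26}. Singular value
characterizations and bounds are known for complex perturbations that create
prescribed eigenvalues or elementary divisors \citep{KM12,DB19}. General linear
structures are treated by local methods, such as Riemannian optimization
\citep{GNNP24} and, for matrices with an eigenvalue of prescribed
multiplicities, multi-start sequential quadratic programming \citep{LSS26}. For
scalar polynomials, \citet{KL96} find the nearest pair with a common root in
polynomial time, by reducing to an optimization over that root. In the matrix
problem the kernel vectors are unknown as well, so the number of variables grows
with $n$. We know of no earlier polynomial-time global algorithm for the real
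problem, and of no hardness result for its unstructured version.

In this paper we prove the following for rational input of length $L$. We assume
that each row of the perturbation must lie in one of $\tau$ given subspaces.
Unstructured perturbations have $\tau=1$.
\begin{enumerate}
\item The nearest matrix polynomial whose last $r$ invariant factors have
  degrees at least $e_1,\ldots,e_r$ can be found exactly in time
  $L^{\poly(\tau,e)}$, where $e=\sum e_i$ (Theorem~\ref{thm:main}). If there is
  no nearest one, the algorithm says so and returns the infimum. For bounded
  $\tau$ this solves the approximate SNF problem, where $e=2$, in polynomial
  time.
\item The same holds for McCoy rank at most $k$, in time $L^{\poly(\tau,k)}$
  (Theorem~\ref{thm:small}).
\item When $k$ is part of the input, the distance to McCoy rank at most $k$ is
  NP-hard for real pencils with no structure at all. Under the Exponential Time
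  Hypothesis the exponent of $L$ cannot be $o(k)$ (Theorem~\ref{thm:hard}).
\item When $\tau$ is unbounded, the approximate SNF problem is NP-hard for
  pencils under support-preserving and under degree-preserving perturbations
  (Theorem~\ref{thm:support}).
\end{enumerate}
Thus, for bounded $\tau$, the attainability, smallness and initial guess
assumptions of the local theory can all be removed. These are complexity
results. The exponents are large, and we do not claim that the algorithms
compete with local iterations in practice.

The algorithms combine three existing ideas. We certify invariant factors by
invariant pairs \citep{GLR09,BK11}. We eliminate the perturbation by least
squares, as in variable projection \citep{KL96,UM17,GNNP24}. The remaining
unknown vectors then enter only through a few quadratic forms, and we eliminate
them by the method of \citet{Bar93} and \citet{GP05}. The number of distinct row
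patterns was used as a parameter for weighted low rank approximation by
\citet{RSW16}. That problem is NP-hard for general weights \citep{GG11}. No such
weights are available in Theorem~\ref{thm:hard}, where the hardness comes from
requiring the perturbation to be real.

Section~\ref{sec:prelim} fixes the problems and the model of computation.
Section~\ref{sec:elim} gives the elimination step, Section~\ref{sec:alg} the
algorithms, and Section~\ref{sec:hard} the hardness proofs. We close with some
open questions.

\section{Preliminaries}\label{sec:prelim}

This section states the problems precisely and records two standard tools.

\subsection{Notation and Terminology}

For an $n\times n$ matrix polynomial $\A=\sum_{j=0}^dA_jt^j$ we write
$[\A]=(A_0\ \cdots\ A_d)\in\RR^{n\times n(d+1)}$. The symbol $\norm{\cdot}$
denotes the Frobenius norm, and $\norm{\A}=\norm{[\A]}$. The Moore--Penrose
inverse of $G$ is $G^+$, and $\ii$ is the imaginary unit. A zero invariant
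factor is divisible by every polynomial and is counted as having infinite
degree. A \emph{perturbation structure} is a real vector space $\Str$ of
$n\times n$ matrix polynomials of degree at most $d$.

\begin{definition}[Row Types]
The structure $\Str$ has $\tau$ \emph{row types} if the row indices are divided
into classes $c=1,\ldots,\tau$, with subspaces
$S_c\subseteq\RR^{1\times n(d+1)}$, such that $\Delta\in\Str$ exactly when every
row of $[\Delta]$ in class $c$ lies in $S_c$. We write $[\Delta]_c$ for the
submatrix formed by these rows, and $\Pi_c$ for the orthogonal projector onto
$S_c$.
\end{definition}

One row type suffices for unstructured perturbations, for bounds on the column
degrees, and for freezing some of the $A_j$, as when $\A$ must stay monic.
\emph{Support-preserving} perturbations leave zero coefficients unchanged. For
them $\tau$ is the number of distinct supports among the rows of $[\A]$.
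\emph{Degree-preserving} perturbations leave zero entries unchanged and raise
the degree of no entry. For them $\tau$ is the number of distinct rows in the
array of entry degrees. Our results also apply to column types, by
transposition. Structures that couple different rows and different columns, such
as Toeplitz structure, are not covered.

\begin{problem}[Prescribed Degrees]\label{prb:deg}
Given $\A$, $\Str$ and integers $1\le e_1\le\cdots\le e_r$ with $r\le n$,
minimize $\norm{\Delta}$ over all $\Delta\in\Str$ such that
$\deg s_{n-r+i}(\A+\Delta)\ge e_i$ for $1\le i\le r$.
\end{problem}

\begin{problem}[Prescribed McCoy Rank]\label{prb:mccoy}
Given $\A$, $\Str$ and $0\le k<n$, minimize $\norm{\Delta}$ over all
$\Delta\in\Str$ such that $\A+\Delta$ has McCoy rank at most $k$. The infimum is
denoted by $\dist_k(\A)$.
\end{problem}

Problem~\ref{prb:mccoy} is the case $r=n-k$, $e_1=\cdots=e_r=1$ of
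Problem~\ref{prb:deg}. In the terminology of \citet{GHL18}, $k=n-2$ is the
approximate SNF problem and $k\le n-3$ is lower McCoy rank approximation.

The input consists of $[\A]$, the row classes and bases of the $S_c$, all
rational and written densely. Its bit length is $L\ge2$. To \emph{solve} either
problem \emph{exactly} means to decide feasibility, to compute the infimum, to
decide whether it is attained, and if so to compute all coefficients of a global
minimizer. Each output number is real algebraic, and is given by an integer
polynomial and an isolating interval. Time is counted in bit operations.

\subsection{Structured Least Squares}

\begin{lemma}\label{lem:ls}
Let $W$ be a real matrix with $n(d+1)$ rows, and let $G=W^T\Pi_cW$. The equation
$XW=Y$ has a solution with rows in $S_c$ if and only if
$\tr(Y(I-GG^+)Y^T)=0$. In that case the least such solution is
$X=YG^+W^T\Pi_c$, and $\norm{X}^2=\tr(YG^+Y^T)$.
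\end{lemma}

\begin{proof}
Put $Z=\Pi_cW$, so that $Z^+=G^+Z^T$ and $Z^+Z=GG^+$. If the rows of $X$ lie in
$S_c$, then $XW=XZ$. The unconstrained equation $XZ=Y$ is solvable exactly when
$Y(I-Z^+Z)=0$, and its least solution $YZ^+$ has its rows in $S_c$.
\end{proof}

\subsection{Computing with Real Formulas}

A first-order formula over $\RR$ has \emph{size at most} $B\ge2$ if its number
of atoms, and the degrees and coefficient lengths of its polynomials, are at
most $B$.

\begin{fact}[{\citealp[Chapters 13 and 14]{BPR06}}]\label{fact:qe}
Consider a prenex formula of size at most $B$, with $\nu$ variables in all and a
number of quantifier blocks bounded by an absolute constant. In time
$B^{\poly(\nu)}$ one can compute an equivalent quantifier-free formula, decide
whether the set it defines is empty, and otherwise find a real algebraic point
of that set.
\end{fact}

Real algebraic constants may appear in such a formula, each at the price of one
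more variable. A chain of boundedly many applications of Fact~\ref{fact:qe},
each using the output of the previous ones, again costs $B^{\poly(\nu)}$.

\section{Eliminating Variables that Occur Quadratically}\label{sec:elim}

Fact~\ref{fact:qe} cannot be applied directly to kernel vectors, which have too
many coordinates. In this section we show how to remove such variables. Let
$Q_1,\ldots,Q_m$ be symmetric $N\times N$ matrices over $\QQ[y_1,\ldots,y_p]$,
and put
\[
  q(y,x)=\bigl(x^TQ_1(y)x,\ldots,x^TQ_m(y)x\bigr),\qquad x\in\RR^N.
\]
We think of $m$ and $p$ as small and of $N$ as large. The deformation and the
use of minors below are due to \citet{GP05}, building on \citet{Bar93}. Systems
with additional parameters $y$ were studied by \citet{BPR09}. We need a
description of the whole image of $q$, to which conditions that are not closed
can then be added, so we include a proof of this version.

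Let $Q_0=0$, $J=\diag(1,2,\ldots,N)$ and
\[
  F=F(y,\varepsilon,\lambda)
   =\sum_{i=0}^m\lambda_i\bigl(Q_i(y)+\varepsilon J^i\bigr).
\]
For a set $K\subseteq\{1,\ldots,N\}$ with $|K|\le m$ and complement $K'$, let
$z=(\varepsilon,\lambda,w)$ with $w\in\RR^K$. Define $\xi_K(y,z)\in\RR^N$ to have
the components
\[
  \det(F_{K'K'})\,w\quad\text{on }K,\qquad\qquad
  -\Adj(F_{K'K'})F_{K'K}\,w\quad\text{on }K'.
\]
Each $\xi_K$ is a polynomial map in at most $p+2m+2$ variables, and there are at
most $(N+1)^m$ of them.

\begin{lemma}\label{lem:dense}
For all $y\in\RR^p$ and $x\in\RR^N$ there is a $K$ such that $q(y,x)$ lies in
the closure of $\{q(y,\xi_K(y,z)):z\text{ real}\}$.
\end{lemma}

\begin{proof}
Fix $y$. Consider the points $(\alpha:\beta)\in\mathbb{P}^1(\CC)$ such that
\[
  \rank\sum_{i=0}^m\lambda_i(\alpha Q_i+\beta J^i)<N-m
  \quad\text{for some }\lambda\in\mathbb{P}^m(\CC).
\]
They form the projection of a Zariski closed subset of
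$\mathbb{P}^1\times\mathbb{P}^m$, hence a Zariski closed set. This set omits
$(0:1)$, because a non-zero polynomial of degree at most $m$ vanishes at no more
than $m$ of the numbers $1,\ldots,N$. It is therefore finite. So for all small
$\varepsilon>0$ and all $\lambda\ne0$ we have $\rank F\ge N-m$.

For such an $\varepsilon$, let $x_\varepsilon$ be a point of least norm in the
closed set
\[
  \{u\in\RR^N: u^T(Q_i+\varepsilon J^i)u=x^T(Q_i+\varepsilon J^i)x
  \text{ for }1\le i\le m\}.
\]
This set contains $x$, so $\norm{x_\varepsilon}\le\norm{x}$. It follows that
$q(y,x_\varepsilon)\to q(y,x)$ as $\varepsilon\to0$.

At $x_\varepsilon$ the gradients of $\norm{u}^2$ and of the $m$ constraints are
linearly dependent. Since $Q_0+\varepsilon J^0=\varepsilon I$, this means that
$Fx_\varepsilon=0$ for some real $\lambda\ne0$. A symmetric matrix has a
non-singular principal submatrix whose order is its rank. Let $F_{K'K'}$ be one,
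so that $|K|\le m$. Solving the rows $K'$ of $Fx_\varepsilon=0$ gives
$x_\varepsilon=\xi_K(y,z)$ with $w=(x_\varepsilon)_K/\det F_{K'K'}$. Finally,
one of the finitely many sets $K$ occurs for arbitrarily small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:elim}
Suppose that $Q_m=I$, and that $N$ and the degrees and bit lengths of all data
are at most $B\ge2$. The following can be done in time $B^{\poly(m,p)}$.
\begin{enumerate}
\item[(i)] Compute a quantifier-free formula for
  $\mathcal{Z}=\{(y,q(y,x)):y\in\RR^p,\ x\in\RR^N\}$.
\item[(ii)] Given a real algebraic point $(y,v)\in\mathcal{Z}$ and at most $B$
  linear forms in $x$ with coefficients in $\QQ[y]$, compute the values of all
  these forms at one common solution $x$ of $q(y,x)=v$.
\end{enumerate}
\end{theorem}

\begin{proof}
The maps $\xi_K$ can be computed by interpolation within the stated time. For
fixed $y$ the map $x\mapsto q(y,x)$ is proper, since its last coordinate is
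$\norm{x}^2$. Its image is therefore closed. By Lemma~\ref{lem:dense},
$(y,v)\in\mathcal{Z}$ if and only if, for some $K$,
\begin{equation}\label{eq:chart}
  \forall\delta>0\ \ \exists z:\quad\norm{q(y,\xi_K(y,z))-v}^2\le\delta .
\end{equation}
Applying Fact~\ref{fact:qe} for each $K$ proves (i).

For (ii), find a $K$ for which \eqref{eq:chart} holds. For $0<\delta<1$ the
solutions $z$ of the inequality form a non-empty closed set. Let $z(\delta)$ be
the element of this set for which $(\norm{z}^2,z)$ is lexicographically least.
The curve $x(\delta)=\xi_K(y,z(\delta))$ is semialgebraic and satisfies
$\norm{x(\delta)}^2\le v_m+1$. Hence it has a limit $x$ as $\delta\to0$, and
$q(y,x)=v$. The value of a linear form $l$ at $x$ is the unique $u$ such that
\[
  \forall\alpha>0\ \exists\beta\in(0,1)\ \forall\delta\in(0,\beta)\ \forall z:
  \quad z=z(\delta)\ \Rightarrow\ |l(\xi_K(y,z))-u|<\alpha .
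\]
The condition $z=z(\delta)$ needs one more quantifier block. The whole formula
has $O(m+p)$ variables, so Fact~\ref{fact:qe} computes $u$. The point $x$ does
not depend on $l$.
\end{proof}

\section{Approximate SNF in Polynomial Time}\label{sec:alg}

We now bring both problems into the form treated in Section~\ref{sec:elim}.

\subsection{Certificates for Invariant Factors}

The next lemma is a form of the classical correspondence between invariant
factors and invariant pairs \citep{GLR09,BK11}. We prove it so as to include
singular matrix polynomials.

\begin{lemma}\label{lem:pair}
Let $h_1\mid\cdots\mid h_r$ be monic non-constant real polynomials with
$r\le n$. Let $T\in\RR^{\ell\times\ell}$ be the direct sum of their companion
matrices. For $\B=\sum_jB_jt^j\in\RR[t]^{n\times n}$ we have
$h_i\mid s_{n-r+i}(\B)$ for all $i$ if and only if some
$V\in\RR^{n\times\ell}$ satisfies
\begin{equation}\label{eq:pair}
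  \sum_jB_jVT^j=0
  \qquad\text{and}\qquad
  \det\sum_{j=0}^{\ell-1}(T^j)^TV^TV\,T^j\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ act on $\mathcal{N}=\RR^{1\times\ell}$ by right multiplication with $T$,
so that $\mathcal{N}\cong\bigoplus_i\RR[t]/(h_i)$. The module homomorphisms
$\RR[t]^{1\times n}\to\mathcal{N}$ are the maps
$\sum_jb_jt^j\mapsto\sum_jb_jVT^j$. The first condition in \eqref{eq:pair} says
that this map annihilates the rows of $\B$. By the Cayley--Hamilton theorem, the
second says that it is onto. So $V$ exists exactly when $\mathcal{N}$ is a
quotient of
\[
  \mathcal{M}=\RR[t]^{1\times n}/\RR[t]^{1\times n}\B
  \cong\textstyle\bigoplus_j\RR[t]/(s_j).
\]
The divisibility conditions clearly imply this.

Conversely, let $\pi$ be irreducible and $a\ge1$. The dimension of
$\pi^{a-1}\mathcal{M}/\pi^a\mathcal{M}$ over $\RR[t]/(\pi)$ is the number of
$s_j$ divisible by $\pi^a$, zeros included. It cannot increase on passing to a
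quotient. If $\pi^a\mid h_i$, then $\pi^a$ divides at least $r-i+1$ of the
$h_j$, hence at least $r-i+1$ of the $s_j$. Therefore $\pi^a\mid s_{n-r+i}$.
\end{proof}

\subsection{Prescribed Degrees}

\begin{theorem}\label{thm:main}
For rational input and a structure with $\tau$ row types,
Problem~\ref{prb:deg} can be solved exactly by a deterministic algorithm in time
$L^{\poly(\tau,e)}$, where $e=e_1+\cdots+e_r$.
\end{theorem}

\begin{proof}
\emph{Choice of divisors.}
A perturbation $\Delta\in\Str$ is feasible if and only if there are monic real
polynomials $h_1\mid\cdots\mid h_r$ with
\[
  h_i\mid s_{n-r+i}(\A+\Delta),\qquad\deg h_i\in\{e_i,e_i+1\}.
\]
Sufficiency is clear. For necessity, start from $h_0=1$. Obtain $h_i$ from
$h_{i-1}$ by multiplying with irreducible factors of $s_{n-r+i}/h_{i-1}$ (or
with $t$, if $s_{n-r+i}=0$) for as long as the degree is below $e_i$. Real
irreducible polynomials have degree at most two, so $\deg h_i\le e_i+1$.

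There are at most $2^r$ sequences of degrees, and we treat each separately. Let
$y$ be the vector of non-leading coefficients of the monic quotients
$h_i/h_{i-1}$. It has at most $e+1$ entries, and they are unconstrained. The
matrix $T=T(y)$ of Lemma~\ref{lem:pair} has order $\ell\le2e$.

\emph{Elimination of $\Delta$.}
For $V\in\RR^{n\times\ell}$ let $W$ be the matrix obtained by stacking
$V,VT,\ldots,VT^d$. For $\B=\A+\Delta$ the first condition in \eqref{eq:pair}
reads $[\Delta]_cW=-[\A]_cW$ for all $c$. Put
\[
  G_0=V^TV,\qquad G_c=W^T\Pi_cW,\qquad H_c=W^T[\A]_c^T[\A]_cW
  \qquad(1\le c\le\tau).
\]
By Lemma~\ref{lem:ls}, some $\Delta\in\Str$ satisfies \eqref{eq:pair} for the
given $(y,V)$ if and only if
\begin{equation}\label{eq:feas}
  \det\sum_{j<\ell}(T^j)^TG_0T^j\ne0,\qquad
  \tr\bigl(H_c(I-G_cG_c^+)\bigr)=0\quad(1\le c\le\tau).
\end{equation}
The least such $\Delta$ is given by
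\begin{equation}\label{eq:opt}
  [\Delta]_c=-([\A]_cW)\,G_c^+\,(W^T\Pi_c),\qquad
  \norm{\Delta}^2=\sum_{c=1}^{\tau}\tr(H_cG_c^+).
\end{equation}
Let $\Theta\subseteq\RR$ be the set of values of this sum, over all degree
sequences and all $(y,V)$ satisfying \eqref{eq:feas}. Every element of $\Theta$
is the squared norm of a feasible perturbation. Conversely, the squared norm of
any feasible perturbation is at least some element of $\Theta$. Hence the
problem is feasible exactly when $\Theta\neq\emptyset$, the squared distance is
$\inf\Theta$, and it is attained exactly when $\inf\Theta\in\Theta$.

\emph{Elimination of $V$.}
Let $x$ list the entries of $V$. The entries of $G_0$, of the $G_c$ and of the
$H_c$, followed by $\norm{x}^2$, are $m=O(\tau e^2)$ quadratic forms in $x$ with
coefficients in $\QQ[y]$. Theorem~\ref{thm:elim}(i) gives a formula for the set
$\mathcal{Z}$ of their possible values, together with $y$. Both \eqref{eq:feas}
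and the sum in \eqref{eq:opt} depend only on the point of $\mathcal{Z}$. The
matrices $G_c^+$ can be introduced as $O(\tau e^2)$ further variables, subject
to the Penrose equations. So $\Theta$ is defined by an existential formula of
size $L^{\poly(\tau,e)}$ in $O(\tau e^2)$ variables. Fact~\ref{fact:qe} decides
whether $\Theta$ is empty, computes $\inf\Theta$ and its square root, and tests
whether $\inf\Theta\in\Theta$.

\emph{Recovery of a minimizer.}
If the infimum is attained, Fact~\ref{fact:qe} supplies a degree sequence and a
real algebraic point of $\mathcal{Z}$ that realize it, along with the $G_c^+$.
The entries of $[\A]_cW$ and $W^T\Pi_c$ are linear forms in $x$.
Theorem~\ref{thm:elim}(ii) evaluates all of them at a common $V$ lying over this
point. By \eqref{eq:opt}, each coefficient of $\Delta$ is then a cubic
polynomial in $O(e^2)$ known algebraic numbers, and a last use of
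Fact~\ref{fact:qe} computes it.
\end{proof}

Refining isolating intervals gives a global counterpart of the local convergence
result of \citet{GHL18}.

\begin{corollary}
Fix $r$ and $\tau$. For rational $\A$ of any dimension $n\ge r$ and any degree,
and any structure with $\tau$ row types, the nearest matrix polynomial of McCoy
rank at most $n-r$ can be computed to $b$ bits, or shown not to exist, in time
polynomial in $L$ and $b$. The case $r=2$ is the approximate SNF problem.
\end{corollary}

\subsection{Small McCoy Rank}

When $k$ is small and $n$ is large, the kernel is too big for
Theorem~\ref{thm:main} to be useful. We parametrize the row space instead.

\begin{theorem}\label{thm:small}
For rational input and a structure with $\tau$ row types,
Problem~\ref{prb:mccoy} can be solved exactly by a deterministic algorithm in
time $L^{\poly(\tau,k)}$.
\end{theorem}

\begin{proof}
Let $\omega=y_1+\ii y_2$. Let $W=W(y)$ be the $n(d+1)\times2n$ matrix over
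$\QQ[y]$ with $[\B]W=(\re\B(\omega)\ \ \im\B(\omega))$ for all real $\B$. The
complex matrices of rank at most $k$ are the products
$(U_1+\ii U_2)(Z_1+\ii Z_2)$ with $U_j\in\RR^{n\times k}$ and
$Z_j\in\RR^{k\times n}$. Hence $\Delta\in\Str$ is feasible if and only if, for
some $y$ and $x=(U_1,U_2,Z_1,Z_2)$,
\[
  [\Delta]W=Y:=UZ-[\A]W,\qquad U=(U_1\ \ U_2),\qquad
  Z=\begin{pmatrix}Z_1&Z_2\\-Z_2&Z_1\end{pmatrix}.
\]
Write $Y_{(c)}$ and $U_{(c)}$ for the rows in class $c$, and put
$G_c=W^T\Pi_cW$. This matrix has order $2n$ and depends only on $y$.

Divide the $y$-plane into at most $(2n+1)^\tau$ sets according to the ranks of
the $G_c$. As $G_c$ is symmetric, it has rank $\rho$ exactly when
$\det(\lambda I-G_c)=\lambda^{2n-\rho}g(\lambda)$ with $g(0)\ne0$. This
describes each of the sets by a formula of size $L^{O(1)}$. On a non-empty one,
\[
  P_c:=I-G_cG_c^+=g(G_c)/g(0)\qquad\text{and}\qquad G_c^+=(G_c+P_c)^{-1}-P_c
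\]
are rational functions of $y$ that can be computed in polynomial time.

By Lemma~\ref{lem:ls}, a perturbation exists for $(y,x)$ exactly when all
$\tr(Y_{(c)}P_cY_{(c)}^T)$ vanish. Its least squared norm is then
$\sum_c\tr(Y_{(c)}G_c^+Y_{(c)}^T)$. For $C\in\{P_c,G_c^+\}$ we have
\begin{align*}
  \tr(Y_{(c)}CY_{(c)}^T)={}&\tr\bigl((U_{(c)}^TU_{(c)})(ZCZ^T)\bigr)
   -2\tr\bigl(U_{(c)}ZCW^T[\A]_c^T\bigr)\\
   &+\tr\bigl([\A]_cWCW^T[\A]_c^T\bigr).
\end{align*}
The last term depends only on $y$. The middle term and the entries of the
$2k\times2k$ matrices $U_{(c)}^TU_{(c)}$ and $ZCZ^T$ are quadratic forms in $x$.
We clear their denominators and append $\norm{x}^2$, which gives
$O(\tau k^2+1)$ forms to which Theorem~\ref{thm:elim} applies. (For $k=0$ there
is nothing to eliminate.) The set $\Theta$ of least squared norms, its infimum
and an optimal point are now found as in Theorem~\ref{thm:main}.

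The minimizer is $[\Delta]_c=Y_{(c)}G_c^+W^T\Pi_c$. Each of its entries is a
rational function of $y$ plus a sum of $2k$ products of two linear forms in $x$.
It is therefore computed by Theorem~\ref{thm:elim}(ii) and Fact~\ref{fact:qe}.
\end{proof}

\begin{example}[An Unattained Infimum]
Take $\A=\diag(t^2-2t+1,\ t^2+2t+2)$ from the introduction of \citet{GHL18},
with $k=0$ and unstructured perturbations of degree at most two. For real
$\omega$ the construction gives the values
\[
  \frac{\norm{\A(\omega)}^2}{1+\omega^2+\omega^4}
  =2+\frac{12\omega^2+4\omega+3}{1+\omega^2+\omega^4}>2 .
\]
For non-real $\omega$ the two diagonal entries must become linearly dependent.
This costs at least $(15-\sqrt{13})/2>2$, the smaller eigenvalue of the Gram
matrix of their coefficient vectors. So $\inf\Theta=2\notin\Theta$, and the
algorithm reports that the distance $\sqrt2$ is not attained.
\end{example}

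\section{When is Lower McCoy Rank Approximation Hard?}\label{sec:hard}

By Theorems~\ref{thm:main} and~\ref{thm:small}, Problem~\ref{prb:mccoy} is
solvable in polynomial time when both $\min(k,n-k)$ and $\tau$ are bounded. In
this section we show that it becomes NP-hard if either bound is dropped.

\subsection{Unstructured Real Pencils}

\begin{theorem}\label{thm:hard}
Let $d=1$, let $\Str$ consist of all real $n\times n$ pencils, and let $k$ be
part of the input. It is NP-hard to decide whether $\dist_k(\A)^2\le\theta$ for
a given rational $\theta$, and to approximate $\dist_k(\A)$ with relative error
$n^{-36}$. Unless the Exponential Time Hypothesis fails, neither can be done in
time $g(k)L^{o(k)}$ for any computable function $g$.
\end{theorem}

The idea is as follows. At a non-real eigenvalue, a real perturbation pays
different prices for real and for imaginary parts. For a matrix whose non-zero
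singular values are nearly equal, this difference decides among the many nearly
optimal truncations. We arrange that the best truncation encodes a maximum cut.

Consider a graph on $\{1,\ldots,m\}$ with $f$ edges and adjacency matrix
$(g_{ij})$, and let $1\le k<m$. Let $\cut_k$ be the largest number of edges
leaving a set of $k$ vertices. In this subsection $m$ exceeds a suitable
absolute constant, implied constants are absolute, and $O(\cdot)$ for a matrix
refers to its Frobenius norm. Put
\[
  \eta=m^{-8},\qquad\gamma=1-m^{-18},\qquad
  \mu=\gamma^{-2}-1\in[2m^{-18},3m^{-18}],\qquad\Lambda=m^{37}.
\]
With $x_j=j/(4m)$ for $1\le j\le m$, define the rational numbers
\[
  \alpha_j=\frac{1-x_j^2}{1+x_j^2},\qquad\beta_j=\frac{2x_j}{1+x_j^2},\qquad
  a_j=\alpha_j^2-\beta_j^2,\qquad
  b_{ij}=\frac{|a_i-a_j|}{2}=|\beta_i^2-\beta_j^2|.
\]
Then $\alpha_j^2+\beta_j^2=1$ and $0<a_j<1$. The function $2x/(1+x^2)$ has
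derivative at least $1$ on $[0,1/4]$. So for $i\ne j$ we have
$|\beta_i-\beta_j|\ge1/(4m)$ and $\beta_i+\beta_j\ge3/(4m)$, whence
\begin{equation}\label{eq:b}
  1/(6m^2)\le b_{ij}\le1 .
\end{equation}
For a Hermitian projector $P\in\CC^{m\times m}$ let
\[
  \Psi(P)=\sum_{i\ne j}|b_{ij}P_{ij}-\eta g_{ij}|^2
          +\sum_{i,j}a_ia_j(\im P_{ij})^2 ,
\]
and let $\psi$ be the minimum of $\Psi$ over the projectors of rank $m-k$.

\begin{lemma}\label{lem:cut}
$\psi=2\eta^2(f-\cut_k)+O(\eta^2/m)$.
\end{lemma}

\begin{proof}
Put $u=f-\cut_k$ and $\rho=6m^3\eta$, so that $\rho^2=36\eta/m^2$. Since
$\sqrt{2u}\le m$, it is enough to prove that
$\sqrt\psi=\eta\sqrt{2u}+O(\rho^2)$.

For the upper bound take an optimal cut, and list its side $K$ of size $m-k$
first. Define a $k\times(m-k)$ matrix by $C_{ij}=\eta g_{ij}/b_{ij}$ for
$i\notin K$ and $j\in K$. By \eqref{eq:b}, $\norm{C}\le\rho$. The matrix
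\[
  P=\begin{pmatrix}I\\C\end{pmatrix}(I+C^TC)^{-1}
    \begin{pmatrix}I&C^T\end{pmatrix}
   =\begin{pmatrix}I&C^T\\C&0\end{pmatrix}+O(\rho^2)
\]
is a real orthogonal projector of rank $m-k$. Up to $O(\rho^2)$, the array
$(b_{ij}P_{ij}-\eta g_{ij})_{i\ne j}$ equals $-\eta$ in the $2u$ positions of
the uncut edges and $0$ elsewhere. Thus
$\sqrt\psi\le\eta\sqrt{2u}+O(\rho^2)$.

For the lower bound let $P$ be a minimizer, with off-diagonal part $N$.
Comparison with a diagonal projector gives $\Psi(P)\le m^2\eta^2$. Hence
$\norm{(b_{ij}P_{ij})}\le2m\eta$, so $\norm{N}\le2\rho$ and
$\norm{N^2}\le4\rho^2$. The equation $P^2=P$ reads
\[
  P_{ii}(1-P_{ii})=(N^2)_{ii},\qquad
  (1-P_{ii}-P_{jj})P_{ij}=(N^2)_{ij}\quad(i\ne j).
\]
By the first relation every $P_{ii}$ is within $8\rho^2$ of $0$ or $1$. Since
$\tr P=m-k$ and $8m\rho^2<1$, the set $K=\{i:P_{ii}>1/2\}$ has $m-k$ elements.
If $i\ne j$ lie on the same side of the cut defined by $K$, then
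$|1-P_{ii}-P_{jj}|\ge1/2$. By the second relation, the entries $P_{ij}$ for all
such pairs together have norm at most $8\rho^2$. At least $2u$ of these ordered
pairs are edges. Keeping only their terms in $\Psi(P)$ gives
$\sqrt\psi\ge\eta\sqrt{2u}-8\rho^2$.
\end{proof}

Next we turn $\Psi$ into a low rank approximation problem. For complex matrices
define
\[
  \norm{E}_\gamma^2=\norm{\re E}^2+\gamma^{-2}\norm{\im E}^2
   =\norm{E}^2+\mu\norm{\im E}^2 ,
\]
with real and imaginary parts taken entrywise. The map
$\Delta\mapsto\Delta(\ii\gamma)$ is a bijection from real pencils to complex
matrices, and $\norm{\Delta}=\norm{\Delta(\ii\gamma)}_\gamma$.

Let $H$ be the real symmetric matrix with $H_{ii}=(1-a_i^2)/4$ and
$H_{ij}=\eta b_{ij}g_{ij}$ for $i\ne j$. Then $\norm{H}\le\sqrt m$. Put
\[
  U=\begin{pmatrix}\diag(\alpha_j)\\ \ii\diag(\beta_j)\end{pmatrix}
    \in\CC^{2m\times m},\qquad
  M=U(I-\mu H)U^*,\qquad
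  \varphi=\min_{\rank X\le k}\norm{M-X}_\gamma^2 ,
\]
where $X$ ranges over complex matrices. Note that $U^*U=I$, while
$U^TU=\diag(a_j)$.

\begin{lemma}\label{lem:lowrank}
$\varphi=m-k-2\mu\eta^2\cut_k+O(\mu\eta^2/m)$.
\end{lemma}

\begin{proof}
Let $P$ be a Hermitian projector and $E=UPU^*$. Then
$\tr(E^TE)=\sum_{i,j}a_ia_jP_{ij}^2$, and so
\[
  \norm{\im E}^2=\tfrac12\bigl(\norm{E}^2-\re\tr(E^TE)\bigr)
  =\tfrac12\sum_{i,j}(1-a_ia_j)|P_{ij}|^2+\sum_{i,j}a_ia_j(\im P_{ij})^2 .
\]
We have $1-a_ia_j=\frac12(1-a_i^2)+\frac12(1-a_j^2)+2b_{ij}^2$ and
$\sum_j|P_{ij}|^2=P_{ii}$. The first term on the right therefore equals
$\frac12\sum_i(1-a_i^2)P_{ii}+\sum_{i\ne j}b_{ij}^2|P_{ij}|^2$. Completing the
square gives
\begin{equation}\label{eq:identity}
  \norm{\im(UPU^*)}^2-2\tr(HP)=\Psi(P)-2f\eta^2 .
\end{equation}

Now let $\rank X\le k$. Choose a Hermitian projector $P$ of rank $m-k$ with
$U^*XUP=0$, and put $Z=U(I-P)U^*-X$ and $\zeta=\norm{Z}$. Then
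\[
  M-X=UPU^*+Z-\mu UHU^* .
\]
Moreover $Z$ is orthogonal to $UPU^*$, because $U^*ZUP=0$. Since $UPU^*$ and
$UHU^*$ have norm at most $\sqrt m$, we obtain
\begin{align*}
  \norm{M-X}^2&\ge m-k+\zeta^2-2\mu\tr(HP)-2\mu\sqrt m\,\zeta,\\
  \norm{\im(M-X)}^2&\ge\norm{\im(UPU^*)}^2-2\sqrt m\,(\zeta+\mu\sqrt m).
\end{align*}
Add $\mu$ times the second line to the first. By \eqref{eq:identity} and
$\zeta^2-4\mu\sqrt m\,\zeta\ge-4m\mu^2$, this gives
\[
  \varphi\ge m-k+\mu(\psi-2f\eta^2)-6m\mu^2 .
\]

Conversely, let $P$ minimize $\Psi$ and take $X=U(I-P)U^*$, which has rank $k$.
Then $M-X=UPU^*-\mu UHU^*$, and expanding the two squares gives
$\varphi\le m-k+\mu(\psi-2f\eta^2)+O(m\mu^2)$. The claim follows from
Lemma~\ref{lem:cut}, because $m\mu=O(\eta^2/m)$.
\end{proof}

It remains to force the eigenvalue to lie near $\pm\ii\gamma$. Define the
rational pencils
\[
  \mathcal{R}=\re M+t\gamma^{-1}\im M,\qquad
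  \mathcal{K}=\begin{pmatrix}tI_{k+1}&I_{k+1}\\
                             -\gamma^2I_{k+1}&tI_{k+1}\end{pmatrix},\qquad
  \A=\begin{pmatrix}\mathcal{R}&0\\0&\Lambda\mathcal{K}\end{pmatrix}.
\]
Thus $\mathcal{R}(\ii\gamma)=M$, and $\A$ has order $n=2m+2k+2$.

\begin{lemma}\label{lem:pin}
$\sqrt\varphi-O(m/\Lambda)\le\dist_{2k+1}(\A)\le\sqrt\varphi$.
\end{lemma}

\begin{proof}
The matrix $\mathcal{K}(\ii\gamma)$ has rank $k+1$. A real perturbation of
$\mathcal{R}$ of norm $\sqrt\varphi$ lowers the rank of $\mathcal{R}(\ii\gamma)$
to at most $k$. This proves the upper bound.

For the lower bound suppose that $\rank(\A+\Delta)(\omega)\le2k+1$. We may
assume that $\norm{\Delta}^2\le\varphi\le m$. The trailing diagonal block of
$(\A+\Delta)(\omega)$ has order $2k+2$, so it is singular. Therefore
\[
  \Lambda\,\frac{|\omega^2+\gamma^2|}{\sqrt{2(1+|\omega|^2)}}
  \le\Lambda\,\sigma_{\min}(\mathcal{K}(\omega))
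  \le\norm{\Delta(\omega)}\le\sqrt{m(1+|\omega|^2)} .
\]
As $\sqrt{2m}/\Lambda\le1/2$, this gives first $|\omega|^2\le3$ and then
$|\omega^2+\gamma^2|=O(\sqrt m/\Lambda)$. One of $|\omega\pm\ii\gamma|$ is at
least $\gamma$. Since $\A+\Delta$ is real we may conjugate $\omega$, and so
assume that $|\omega-\ii\gamma|=O(\sqrt m/\Lambda)$.

Delete from $(\A+\Delta)(\omega)$ the rows of the second block row of
$\mathcal{K}$ and the columns of its first block column. What remains has rank
at most $2k+1$, and has the form
\[
  \begin{pmatrix}(\mathcal{R}+\Delta_{11})(\omega)&O(\sqrt m)\\
   O(\sqrt m)&\Lambda I_{k+1}+O(\sqrt m)\end{pmatrix},
\]
where $\Delta_{11}$ is the leading block of $\Delta$. The lower right block has
an inverse of spectral norm at most $2/\Lambda$. Its Schur complement $X$ thus
has rank at most $k$. Since $\norm{\mathcal{R}+\Delta_{11}}=O(\sqrt m)$,
\[
  X=(\mathcal{R}+\Delta_{11})(\omega)+O(m/\Lambda)
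   =M+\Delta_{11}(\ii\gamma)+O(m/\Lambda).
\]
Hence $\sqrt\varphi\le\norm{M-X}_\gamma\le\norm{\Delta}+O(m/\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We have $m^{3/2}/\Lambda=O(\mu\eta^2/m)$. So Lemmas~\ref{lem:lowrank}
and~\ref{lem:pin} give
\begin{equation}\label{eq:final}
  \dist_{2k+1}(\A)^2=m-k-2\mu\eta^2\bigl(\cut_k+O(1/m)\bigr).
\end{equation}
We reduce from the problem of deciding whether a graph with $m_0$ vertices has
an independent set of size $k\le m_0$. We may assume that $m_0$ is large. Attach
pendant vertices until every original vertex has degree $m_0$. The new graph has
$m$ vertices, with $2m_0\le m\le m_0^2+m_0$. At most $km_0$ edges leave any set
of $k$ vertices, with equality exactly for independent sets of original
vertices. By \eqref{eq:final}, such a set exists if and only if
\[
  \dist_{2k+1}(\A)^2\le\theta:=m-k-2\mu\eta^2(km_0-\tfrac12).
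\]
Both $\A$ and $\theta$ can be computed in polynomial time. In either case the
squared distance is at most $m$ and differs from $\theta$ by at least
$\mu\eta^2/2\ge m^{-34}$. An approximation with relative error $n^{-36}$
therefore also decides the question.

Finally, the target McCoy rank is $2k+1$ and $L=m_0^{O(1)}$. An algorithm as in
the last assertion would decide the independent set problem in time
$g'(k)m_0^{o(k)}$ for a computable $g'$. By \citet{CHKX06}, this contradicts the
Exponential Time Hypothesis.
\end{proof}

\subsection{Support- and Degree-Preserving Perturbations}

We now return to $k=n-2$ and let the number of row types grow.

\begin{theorem}\label{thm:support}
For rational pencils with support-preserving perturbations, it is NP-hard to
decide whether $\dist_{n-2}(\A)^2\le\theta$, and to approximate
$\dist_{n-2}(\A)$ with relative error $n^{-8}$. The same holds for
degree-preserving perturbations.
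\end{theorem}

\begin{proof}
Let $G$ be the adjacency matrix of a graph with $m$ vertices and clique number
$w$. Put $\eta=8^{-4}m^{-7}$, $B=I-\eta G$ and $\A=\diag(B,t)$, so that
$n=m+1$. Under either structure the perturbed pencil is block diagonal. Its
first block is $B-E$, where $E$ is constant and supported on the diagonal and
the edges. McCoy rank at most $n-2$ forces $B-E$ to be singular. Conversely, if
$B-E$ is singular, then $\diag(B-E,t)$ has rank at most $n-2$ at $t=0$. So
$\dist_{n-2}(\A)$ is the least norm of such an $E$ with $B-E$ singular. We claim
that
\begin{equation}\label{eq:clique}
  w-1-\eta m^2\le\frac{1-\dist_{n-2}(\A)^2}{2\eta}\le w-\frac34 .
\end{equation}

Let $K$ be a maximum clique, and let $v$ be its indicator vector scaled to norm
one. Let $E$ agree with $(1-\eta(w-1))vv^T$ on $K\times K$, agree with $B$ in
the other entries of the columns in $K$, and vanish elsewhere. Then $E$ is
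admissible, $(B-E)v=0$, and $\norm{E}^2\le1-2\eta(w-1)+2\eta^2m^2$. This is the
left inequality.

For the right inequality, let $E$ be admissible and $(B-E)v=0$ for a real unit
vector $v$. Let $C$ be $vv^T$ with the entries at non-adjacent pairs $i\ne j$
set to zero, and put $\nu=1-\norm{C}^2\ge0$. Then
$\tr(E^TC)=v^TEv=v^TBv$, so
\[
  \norm{E}^2\ge2\tr(E^TC)-\norm{C}^2=1-2\eta\,v^TGv+\nu .
\]
If $\nu\ge2\eta m$, then $\norm{E}^2\ge1$ and we are done. Otherwise
$K=\{i:v_i^4>\eta m\}$ is a clique, because two non-adjacent members would give
$\nu\ge2v_i^2v_j^2>2\eta m$. Let $v'$ be $v$ with the entries outside $K$ set to
zero. Then $v'^TGv'\le w-1$ and
$\norm{v-v'}\le\sqrt m\,(\eta m)^{1/4}=1/(8m)$. The spectral norm of $G$ is at
most $m$, so $v^TGv\le w-1+1/4$. This proves \eqref{eq:clique}.

Consequently $w\ge w_0$ if and only if
$\dist_{n-2}(\A)^2\le1-2\eta(w_0-3/2)$. For large $m$, an approximation with
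relative error $n^{-8}$ also determines $w$.
\end{proof}

\section{Conclusion and Topics for Future Research}

For rational input and a bounded number of row types, the nearest non-trivial
Smith form can be computed globally in polynomial time, and unattained infima
are recognized. The same is true for fixed lower bounds on the degrees of the
last invariant factors, and for fixed McCoy rank. Unless
$\mathrm{P}=\mathrm{NP}$, one can drop neither the bound on the number of row
types nor the bound on $\min(k,n-k)$.

Several questions remain. The exponent in Theorem~\ref{thm:small} is polynomial
in $k$, while our conditional lower bound is linear, and we have proved no
corresponding bound on the exponent in terms of $n-k$. Theorem~\ref{thm:hard}
rules out a fully polynomial approximation scheme unless
$\mathrm{P}=\mathrm{NP}$, but leaves constant factor approximation open. We
prescribe lower bounds on the degrees of the invariant factors, and have not
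treated exact degrees or symmetric structures. Finally, a floating point method
that certifies global optimality for $k=n-2$ at moderate cost would be a useful
companion to the existing local iterations.

\end{document}
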